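# Limits of time-invariant algorithm design under equality constraints: the coupling angle sets the exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency-domain synthesis splits an equality-constrained problem into two subsystems that interact through the gradient. We determine how this interaction, measured by an angle $\phi$, limits linear time-invariant algorithms with one gradient and $\ell$ matrix multiplications per iteration. For strongly convex quadratics, we find the optimal asymptotic number of iterations per digit for all $\phi$ and $\ell$, up to a factor polylogarithmic in the objective's condition number $\kappa_f$. When $\ell\le\sqrt{\kappa_E/\kappa_f}$, where $\kappa_E$ is the condition number of the constraint, this number is $\kappa_f^{\pi/(2\pi+4\phi)}\sqrt{\kappa_E}/\ell$. In that regime we also attain it for non-quadratic objectives whose Hessians obey the angle bound everywhere, using a stability multiplier obtained by harmonic extension. The limit is caused by time invariance: on quadratics with fixed $\phi>0$, an algorithm of period two needs only $O(\sqrt{\kappa_f}+\sqrt{\kappa_E}\log^2\kappa_f/\ell)$ iterations per digit.

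## 1. Introduction

For unconstrained quadratics, Nevanlinna-Pick interpolation identifies the fastest time-invariant gradient method, and periodic coefficients cannot improve on it [3, 4]. Building on [5], Ozaslan, Georgiou and Jovanović [1] carried this approach to equality constraints; see also [2]. As in their derivation, we consider the homogeneous problem

$$\text{minimize } f(x)\quad\text{subject to } Ex=0. \tag{1}$$

Here $mI\preceq\nabla^2f\preceq LI$, and the nonzero eigenvalues of $W=E^\top E$ lie in $\Sigma=[\underline\sigma,\bar\sigma]$. We write $\kappa_f=L/m\ge2$ and $\kappa_E=\bar\sigma/\underline\sigma>1$. The Interpolated Gradient Method of [1] takes $O(\max(\kappa_f,\kappa_E/\ell))$ iterations per digit, with $O(\ell)$ matrix multiplications in each.

The synthesis in [1] uses one subsystem on the null space $\mathcal N(E)$ and one on its orthogonal complement. The circle criterion then allows the gradient to couple them arbitrarily. We ask how far this class of algorithms can be improved as a function of the coupling. A matrix $H\succeq0$ has *coupling angle at least* $\phi\in[0,\pi/2]$ if

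$$|\langle u,Hv\rangle|\le\cos\phi\,\|u\|_H\|v\|_H\qquad\text{for all } u\in\mathcal N(E),\ v\perp\mathcal N(E). \tag{2}$$

This is the strengthened Cauchy-Schwarz inequality of multilevel methods [9]. It is vacuous at $\phi=0$, and it decouples the subsystems at $\phi=\pi/2$.

Suppose that $H_0\preceq H\preceq cH_0$, where $H_0$ leaves $\mathcal N(E)$ invariant. Then (2) holds with $\tan^2(\phi/2)=1/c$, however large $\kappa_f$ is. This covers decentralized least squares with spectrally equivalent local Hessians.

**Existing results:** For $\phi=0$, the optimal number of multiplications per digit is $\Theta(\sqrt{\kappa_f\kappa_E})$ [6, 7], and Li and Grigas [8] attain it without inner loops. Local solves and nested loops reduce communication when Hessians are similar [10, 11]. Fourth roots of condition numbers appear for Krylov-accelerated ADMM, which uses linear solves [12]. These results do not say how much a time-invariant gradient method can gain from weak coupling.

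**Our contribution** is an explicit trade-off between $\phi$, $\ell$ and the convergence rate.

- Theorem 1 gives a lower bound for every time-invariant algorithm. It holds already for quadratics with two variables and one constraint.
- Theorem 2 attains the bound up to a polylogarithmic factor. It covers quadratics for all $\ell$, and non-quadratic objectives for $\ell\le\sqrt{\kappa_E/\kappa_f}$. In the latter regime the exponent of $\kappa_f$ is $\pi/(2\pi+4\phi)$. For example, $c=3$ above gives $3/10$ in place of $1/2$.
- Theorem 3 shows that, on quadratics with fixed $\phi>0$, period two can beat the bound by a power of $\kappa_f$. The equivalence of periodic and time-invariant designs in [4] therefore fails on these constrained classes.

All rates are asymptotic, and we do not optimize logarithmic factors or memory. The optimal rate for non-quadratic objectives with $\phi>0$ and larger $\ell$ is left open.

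## 2. Performance limits and algorithm synthesis

Section 2.1 states the results. We then turn convergence into a phase constraint (Sec. 2.2) and derive the lower bound by interpolation (Sec. 2.3). A multiplier for coupled nonlinearities (Sec. 2.4) leads to the matching algorithms (Sec. 2.5). Unless marked otherwise, $C$ and $O(\cdot)$ involve only absolute constants.

### 2.1 Design specifications

**Coupling:** Let $P$ be the orthogonal projector onto $\mathcal N(E)$, and put $Q=I-P$ and $\Theta=P-Q$. Expanding $z=Pz+Qz$ shows that (2) is equivalent to

$$\Theta H\Theta\succeq\tan^2(\phi/2)\,H. \tag{3a}$$

These matrices form a convex cone $\mathcal K_\phi$. Its members satisfy

$$\operatorname{Re}\,z^*He^{i\phi\Theta}z\ge0\qquad(z\in\mathbb C^n), \tag{3b}$$

$$\sin\phi\,|\langle z,H\Theta z\rangle|\le\langle z,Hz\rangle\qquad(z\in\mathbb R^n). \tag{3c}$$

Indeed, let $\alpha=\|Pz\|_H$ and $\beta=\|Qz\|_H$. The left side of (3b) is at least $(\alpha-\beta)^2\cos\phi$, and (3c) follows from $|\alpha^2-\beta^2|\sin\phi+2\alpha\beta\cos\phi\le\alpha^2+\beta^2$.

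Let $\mathcal F_\phi$ consist of the problems (1), in any dimension, with $f\in C^2$ and $\nabla^2f(x)\in\mathcal K_\phi$ for all $x$. Let $\mathcal Q_\phi$ be its quadratic members.

**Linearity and explicitness:** Following [1], a time-invariant algorithm has the form

$$x^k=\sum_{j=1}^kh_j(W)\nabla f(x^{k-j}),\qquad\deg h_j\le\ell j. \tag{4}$$

The real polynomials $h_j$ may depend on $m,L,\Sigma,\phi$ and the integer $\ell\ge1$. The degree bound holds whenever each iteration makes $\ell$ products with $W$. Memory is unrestricted.

We use the delay variable $\zeta$, so that $\hat x=\sum x^k\zeta^k$ and $h(\zeta,\sigma)=\sum h_j(\sigma)\zeta^j$. Call a series in $\zeta$ *admissible* if its $j$th coefficient is a polynomial in $\sigma$ of degree at most $\ell j$. Sums, products and analytic functions of admissible series are admissible.

**Linear convergence:** An algorithm has rate $\rho\in(0,1)$ on a class if $\limsup_k\|x^k-x^\star\|^{1/k}\le\rho$ on every member. As in [1], convergence is measured at the points where gradients are evaluated. The number of iterations per digit is of the order of

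$$T=\frac{1+\rho}{1-\rho}.$$

To state the results, put

$$r=\Big(\frac{\sqrt{\kappa_E}-1}{\sqrt{\kappa_E}+1}\Big)^{\ell},\qquad\tau=\frac{1+r}{1-r},\qquad\lambda=\max\Big(0,\ 1-\frac{4\log\tau}{\log\kappa_f}\Big).$$

Since $\tau=\coth(\ell\operatorname{artanh}\kappa_E^{-1/2})$, we have $\max(1,\sqrt{\kappa_E}/\ell)\le\tau\le1+\sqrt{\kappa_E}/\ell$. Define

$$F(d)=\begin{cases}\pi/2+\arcsin(\sin\phi\cos d),&|d|\le\pi/2,\\ \pi-|d|,&\pi/2\le|d|\le\pi.\end{cases}$$

Differentiation shows that the even function $F$ is concave and 1-Lipschitz in $d$, and 1-Lipschitz in $\phi$. Let $S\in[\pi/2,\pi]$ be the unique root of $S=F(\lambda S)$, and set

$$T^\star=\tau\,\kappa_f^{\pi/(4S)}. \tag{5}$$

If $\tau\ge\kappa_f^{1/4}$, then $S=\pi/2+\phi$ and $T^\star=\tau\kappa_f^{\pi/(2\pi+4\phi)}$.

**Theorem 1.** *If algorithm (4) has rate $\rho$ on the members of $\mathcal Q_\phi$ with two variables and one constraint, then $T\ge T^\star$.*

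**Theorem 2.** *There are finite-memory algorithms (4), with $\ell$ products with $W$ per iteration, that achieve*

*(a) $T=\widetilde O(T^\star)$ on $\mathcal Q_\phi$;*

*(b) $T=\widetilde O\big(\kappa_f^{\pi/(2\pi+4\phi)}\max(\tau,\sqrt{\kappa_f})\big)$ on $\mathcal F_\phi$, which is $\widetilde O(T^\star)$ when $\tau\ge\sqrt{\kappa_f}$.*

*Here $\widetilde O$ hides an absolute constant times a fixed power of $\log\kappa_f$.*

**Theorem 3.** *For each $\phi>0$, there is a linear algorithm of period two, with one gradient and $\ell$ products with $W$ per iteration, that achieves $T\le C_\phi(\sqrt{\kappa_f}+\tau\log^2\kappa_f)$ on $\mathcal Q_\phi$. The constant $C_\phi$ depends only on $\phi$.*

### 2.2 From algorithms to phase constraints

The following lemma identifies the phase differences that a coupled Hessian can exploit.

**Lemma 1.** *Let $y_1,y_2\in\mathbb C\setminus(-\infty,0]$ have arguments $d+s$ and $d-s$. The equation*

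$$(b_1+y_1)(b_2+y_2)=c^2b_1b_2$$

*has a solution with $b_1,b_2>0$ and $0\le c\le\cos\phi$ if and only if $|s|>\pi/2$ and $|s|\ge F(d)$.*

*Proof.* The product is positive exactly when its factors have opposite arguments $\beta$ and $-\beta$. By conjugation, assume $\beta\ge0$. If $\beta=0$, then $y_1,y_2>0$ and $c>1$. Otherwise $0<\beta<s\pm d$, and every such $\beta$ arises from some $b_1,b_2>0$. The law of sines gives

$$c^2=\frac{\sin(s+d)\sin(s-d)}{\sin(s+d-\beta)\sin(s-d-\beta)}=\frac{\cos^2d-\cos^2s}{\cos^2d-\cos^2(s-\beta)}.$$

For $s\le\pi/2$, this exceeds one. For $s>\pi/2$, we have $|d|<\pi/2$, and the minimum is attained at $\beta=s-\pi/2$. It equals $1-\cos^2s/\cos^2d$, which is at most $\cos^2\phi$ exactly when $s\ge F(d)$. ∎

Now suppose that the hypothesis of Theorem 1 holds, and let $\mathbb D_\rho=\{|\zeta|<1/\rho\}$. Take $W=\operatorname{diag}(0,\sigma)$ with $\sigma\in\Sigma$, and $f=\frac12x^\top Ax-p^\top x$. With $\mathcal H=h(\zeta,W)$,

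$$(1-\zeta)\hat x=-\mathcal G_Ap,\qquad\mathcal G_A=(I-\mathcal HA)^{-1}\mathcal H.$$

Thus $\mathcal G_A$ is analytic in $\mathbb D_\rho$ for every allowed $A$, and $-\mathcal G_A(1)p=x^\star$.

**Loop transformation:** Let $Y=(1-mh)/(1-Lh)$, the reciprocal of the transformed transfer function in [1]. It is admissible. Since $Y(\zeta,W)=I+(L-m)\mathcal G_{LI}$, it is analytic in $\mathbb D_\rho$, and

$$Y(0,\cdot)=1,\qquad Y(1,0)=1/\kappa_f,\qquad Y(1,\sigma)=1\quad(\sigma\in\Sigma). \tag{6}$$

For a $2\times2$ matrix $B\in\mathcal K_\phi$, put

$$A=(mI+LB)(I+B)^{-1}=mI+(L-m)\frac{B+(\det B)I}{\det(I+B)}.$$

This matrix lies in $\mathcal K_\phi$ and has spectrum in $[m,L]$. Moreover,

$$(Y(\zeta,W)+B)^{-1}=(I+B)^{-1}\big(I+\mathcal G_A(A-LI)\big).$$

Hence $Y(\zeta,W)+B$ is nonsingular throughout $\mathbb D_\rho$.

Taking $B$ to be a multiple of $I$ shows that $Y$ omits $(-\infty,0]$. Write $\arg Y(\zeta,0)=d+s$ and $\arg Y(\zeta,\sigma)=d-s$, so that $|s|+|d|<\pi$. Taking $B$ with diagonal $b_1,b_2$ and off-diagonal entry $c\sqrt{b_1b_2}$, we obtain from Lemma 1 that

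$$|s|\le F(d)\qquad(\zeta\in\mathbb D_\rho,\ \sigma\in\Sigma). \tag{7}$$

### 2.3 From phase constraints to interpolation

The data (6) jump at $\sigma=0$, while the degree bound limits how quickly an algorithm can distinguish $0$ from $\Sigma$. We quantify this with one Schur step and the classical Bernstein-Walsh argument. Polynomial degree arguments for optimization lower bounds also appear in [13].

**Lemma 2.** *Let $\Phi$ be admissible and analytic in $\mathbb D_\rho$ for $\sigma\in\Sigma\cup\{0\}$, with $\Phi(\cdot,0)$ positive on the real axis. Suppose that $\operatorname{Re}\Phi\ge0$ and $\Phi(1,\sigma)=\Phi_1>0$ for all $\sigma\in\Sigma$. If $\rho\le r$, then $\Phi(1,0)=\Phi_1$. If $\rho>r$, then $\Phi(r/\rho,0)\le\Phi_1T/\tau$.*

*Proof.* By the Schwarz lemma, the admissible series

$$\chi=\frac{\Phi-\Phi_1}{\Phi+\Phi_1}\cdot\frac{1-\rho^2\zeta}{\rho(1-\zeta)}=\sum_k\chi_k(\sigma)\zeta^k$$

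is bounded by one on $\mathbb D_\rho\times\Sigma$. In particular, $|\chi_k|\le\rho^k$ on $\Sigma$.

The map $\sigma(v)=\frac{\bar\sigma+\underline\sigma}2-\frac{\bar\sigma-\underline\sigma}4(v+v^{-1})$ sends the unit circle onto $\Sigma$, and it sends $r^{1/\ell}$ to $0$. Each $v^{\ell k}\chi_k(\sigma(v))$ is a polynomial in $v$. By the maximum principle, for $\zeta\in\mathbb D_\rho$ the series $\sum_k\chi_k(\sigma(v))(v^\ell\zeta)^k$ converges uniformly on $|v|\le1$ and is bounded by one.

Setting $v=r^{1/\ell}$ gives $|\chi(\zeta,0)|\le1$ for $|\zeta|<r/\rho$. If $\rho\le r$, let $\zeta\uparrow1$. Otherwise let $\zeta\uparrow r/\rho$ to get

$$\frac{\Phi(r/\rho,0)-\Phi_1}{\Phi(r/\rho,0)+\Phi_1}\le\frac{\rho-r}{1-\rho r},$$

which rearranges to the claim. ∎

*Proof of Theorem 1.* As in gain-margin theory [4], $\sqrt Y$ has positive real part. Lemma 2 applied to it, together with (6), gives $\rho>r$. Harnack's inequality then gives $Y(r/\rho,0)\ge\tau^{-2}$.

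Let $-\mu\in[-1,0]$ be a supergradient of $F$ at $\lambda S$, with $\mu=0$ if $\lambda=0$. Concavity, evenness and (7) imply $|s+\mu d|\le S(1+\mu\lambda)$. Therefore

$$\Phi=\exp\frac{\pi\big[(1+\mu)\log Y(\zeta,0)-(1-\mu)\log Y(\zeta,\sigma)\big]}{4S(1+\mu\lambda)}$$

has nonnegative real part for $\sigma\in\Sigma$. Lemma 2 and (6) yield

$$\log\frac T\tau\ge\frac{\pi\big[(1+\mu)\log\kappa_f-4\mu\log\tau\big]}{4S(1+\mu\lambda)}=\frac\pi{4S}\log\kappa_f.\qquad∎$$

### 2.4 A multiplier for coupled nonlinearities

To approach the boundary of (7), the two subsystems must differ in phase by more than $\pi$. A common scalar multiplier, including one of Zames-Falb type [14], cannot certify this. Inequality (3b) does certify it for a constant Hessian. The next lemma shows that it remains valid for a varying Hessian if frequency $\omega$ is weighted by $|\omega|$.

The proof uses the harmonic-extension formula for the half Laplacian; see [17]. Complex convexity conditions similar to (3b) appear in [18]. Let $\mathcal T$ be the Hilbert transform, so that $u\mapsto\mathcal T\dot u$ has symbol $|\omega|$.

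**Lemma 3.** *Let $\Psi:\mathbb R^n\to\mathbb R^n$ be $C^1$ with $\Psi(0)=0$ and bounded Jacobian in $\mathcal K_\phi$. For every $u\in H^1(\mathbb R;\mathbb R^n)$,*

$$\int\big\langle\Psi(u),\,(\cos\phi\,\mathcal T+\sin\phi\,\Theta)\dot u\big\rangle\,dt\ge0.$$

*Proof.* By density, take $u$ smooth with compact support. Let $U(t,y)$ be its Poisson extension to $y>0$, and put $V=\Psi(U)$ and $B=\Psi'(U)$. At infinity, $U$ decays like the inverse distance and $\nabla U$ like its square. Integration by parts gives

$$\int\langle\Psi(u),\mathcal T\dot u\rangle=\iint\langle V_t,U_t\rangle+\langle V_y,U_y\rangle,$$

$$\int\langle\Psi(u),\Theta\dot u\rangle=\iint\langle V_t,\Theta U_y\rangle-\langle V_y,\Theta U_t\rangle.$$

With $z=U_t-iU_y$, the required combination equals $\iint\operatorname{Re}z^*Be^{i\phi\Theta}z$. It is nonnegative by (3b). ∎

Appendix A converts Lemma 3 into the following discrete statement. Write $\|u\|_\epsilon^2=\sum_ke^{2\epsilon k}\|u^k\|^2$.

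**Proposition 1.** *In Lemma 3, suppose also that all Jacobians have spectrum in $[\beta,\kappa\beta]$, where $\beta>0$ and $\kappa\ge4$. Let $N\ge1$ be an integer with $0<N\epsilon\le\kappa^{-2/3}$, and put*

$$\mathcal E(\omega)=\epsilon\log\frac1{N\epsilon}+N\sqrt\kappa\,\omega^2,\qquad M_i(\omega)=\sin\phi\,e^{-N\epsilon}\,\frac{\sin N\omega}N.$$

*There is a continuous even function $M_r$ on $[-\pi,\pi]$ with*

$$|\omega|\cos\phi+10\mathcal E\le M_r\le|\omega|\cos\phi+C\mathcal E$$

*such that, whenever $\|u\|_\epsilon<\infty$ and $v^k=\Psi(u^k)$,*

$$\int_{-\pi}^{\pi}\operatorname{Re}\,\hat v^*(M_r+iM_i\Theta)\hat u\;d\omega\ge0,\qquad\zeta=e^{\epsilon-i\omega}. \tag{8}$$

### 2.5 Algorithm synthesis

**Matrix multiplications:** We use Chebyshev preconditioning, as in [6, 7]. Let $p_\ell$ be the degree-$\ell$ Chebyshev polynomial of $\Sigma$, normalized so that $|p_\ell|\le1$ on $\Sigma$ and $p_\ell(0)=(r+r^{-1})/2$. Then

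$$\widehat W=\frac{p_\ell(0)I-p_\ell(W)}{p_\ell(0)+1}$$

has the same null space as $W$, and its other eigenvalues lie in $[\tau^{-2},1]$. Applying it costs $\ell$ products with $W$. From now on, $\sigma$ denotes an eigenvalue of $\widehat W$.

**Lemma 4.** *Let $X$ be real rational and analytic on a closed disc centered at $0$. Suppose that $X(0)=1$, and that $|X|\le3$ and $\operatorname{Re}X\ge-1/(4\tau)$ on the disc. Put*

$$\psi_0=\frac1{2\tau},\qquad\psi=\psi_0+(1-\psi_0)X,\qquad\Gamma=\frac{1-\psi^2}{\psi^2-\psi_0^2},\qquad\Pi=\frac1{1+\sigma\Gamma}.$$

*Then $\Pi(\zeta,0)=1$. For $\sigma\in[\tau^{-2},1]$, the function $\Pi$ is analytic on the disc and $|\Pi|\le144\tau|X|$. The filter $\Pi(\zeta,\widehat W)$ needs one product with $\widehat W$ per step.*

*Proof.* We have $\Pi=(\psi^2-\psi_0^2)/D$, where $D=(1-\sigma)\psi^2+\sigma-\psi_0^2$. Since $\operatorname{Re}\psi\ge\psi_0/2$ and $|\psi|\le3$,

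$$\operatorname{Re}\frac D\psi\ge\frac{\psi_0}2\cdot\frac{1-\psi_0^2}9\ge\frac{\psi_0}{24},\qquad\Big|\frac{\psi^2-\psi_0^2}\psi\Big|\le3|X|.$$

The filter is the recursion $y=u-\Gamma\widehat Wy$, which is explicit because $\Gamma(0)=0$. ∎

**Loop transformation with slack:** By enlarging $L$, we may assume that $\kappa_f$ exceeds any given absolute constant. Put

$$\nu=1/\log\kappa_f,\qquad m'=\nu m,\qquad L'=L/\nu,\qquad\kappa=L'/m',\qquad\phi'=(1-\nu)\phi.$$

For $e=x-x^\star$ and $\Delta(e)=\nabla f(x)-\nabla f(x^\star)$, let

$$u=L'e-\Delta(e),\qquad v=\Delta(e)-m'e.$$

Then $e=(u+v)/(L'-m')$, and $v=\Psi(u)$ for a $C^1$ map $\Psi$. Its Jacobian is $B=(H-m'I)(L'I-H)^{-1}$, where $H=\nabla^2f(x)$, so

$$(1-\nu)H\preceq L'B\preceq H/(1-\nu).$$

By (3a) and convexity of the tangent, $B\in\mathcal K_{\phi'}$. The spectra of these Jacobians lie in a common interval of ratio at most $\kappa$.

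**The algorithm:** For part (a) of Theorem 2, set $j=2$. For part (b), set $j=1$ and use $\lambda=0$. Let $S'$ be the root $S$ computed with $\phi'$ in place of $\phi$. The Lipschitz property of $F$ gives $|S-S'|\le2\nu$. Define

$$\theta_1=(1+\lambda)S',\qquad\theta_2=(1-\lambda)S',\qquad a=\tfrac2\pi(\theta_1-\nu),\qquad b=\tfrac2\pi\max(0,\theta_2-\nu).$$

Here $\theta_1\le\pi$, because $F(d)\le\pi-|d|$. The time scales are

$$\xi=\kappa^{-b/(j(a+b))},\quad\tau'=\max(\tau,1/\xi),\quad\eta=\nu^4/\tau',\quad\delta=\eta\,\kappa^{-1/(a+b)},\quad\epsilon=\nu^4\delta.$$

Write $[t]=1-(1-t)\zeta$ and $w=[\delta]/[\eta]$. Take $\Pi$ from Lemma 4 with $X=1-\zeta$ on the disc $|\zeta|\le e^\epsilon$, and let

$$Y(\zeta,\sigma)=[\xi]^{j-1}\Big(w^a[\xi]+\xi(w^{-b}-w^a)(1-\Pi)\Big). \tag{9}$$

The algorithm is

$$(L'-m')\,x=\big(I-Y(\zeta,\widehat W)\big)\big(L'x-\nabla f(x)\big). \tag{10}$$

The function $Y$ satisfies (6) with $\kappa$ in place of $\kappa_f$. Hence (10) is explicit and has the form (4).

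Since $x^\star\in\mathcal N(E)$ and $\nabla f(x^\star)\perp\mathcal N(E)$, subtracting the equilibrium gives

$$v=-Yu+g,\qquad\hat g=-\frac{Y(\zeta,\widehat W)-Y(1,\widehat W)}{1-\zeta}\big(L'x^\star-\nabla f(x^\star)\big). \tag{11}$$

We will prove that the rate is $e^{-\epsilon}$. This suffices, because

$$1/\epsilon=\nu^{-8}\kappa^{1/(a+b)}\tau',\qquad a+b=4S/\pi+O(\nu).$$

In part (a), $1/\xi=\widetilde O(\kappa_f^{(1-\lambda)/4})=\widetilde O(\tau)$. In part (b), $1/\xi=\sqrt\kappa$ and $S=\pi/2+\phi$.

**Frequency response:** On the disc, for $\delta\le t\le1$, we have $\operatorname{Re}[t]\ge t/2$ and $|[t]|\asymp t+|1-\zeta|$. By symmetry, consider $\operatorname{Im}\zeta\le0$. There $\arg[t]\in[0,\pi/2)$ is nonincreasing in $t$, so $\alpha:=\arg w\in[0,\pi/2)$. In particular, $Y$ and $\hat g$ are analytic on the disc.

Since $1-w=(\eta-\delta)\zeta/[\eta]$,

$$|1-w^c|\le\frac{C\eta}{\eta+|1-\zeta|}\qquad(0\le c\le4).$$

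At $\sigma=0$ we have $Y=w^a[\xi]^j$. For $\sigma>0$, rearranging (9) and using Lemma 4 gives

$$\begin{aligned}Y&=w^{-b}[\xi]^{j-1}\Big([\xi]-(1-w^{a+b})\big((1-\xi)(1-\zeta)+\xi\Pi\big)\Big)\\&=w^{-b}[\xi]^{j-1}\big([\xi]+O(\nu^4\xi)\big).\end{aligned}$$

We obtain two estimates.

- **(L)** If $|1-\zeta|\le\nu^2/\tau'$, then $\arg Y(\zeta,0)=a\alpha+O(\nu^2)$, and $\arg Y(\zeta,\sigma)=-b\alpha+O(\nu^2)$ for $\sigma>0$.
- **(H)** Otherwise, $Y(\zeta,\sigma)=[\xi]^{j-1}\big([\xi]+O(\nu^2\xi)\big)$ for every $\sigma$, including zero.

Both estimates persist when $w^a$ and $w^{-b}$ are replaced by sufficiently close real polynomial approximations with the same values at $0$ and $1$. We make this replacement, so that (10) has finite memory.

*Proof of Theorem 2(a).* Here $v=Bu$ for a constant $B\succ0$. By (11), it suffices to show that $B+Y(\zeta,\widehat W)$ is nonsingular on the closed disc.

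In case (H), the matrix $(B+Y)/[\xi]$ has positive definite Hermitian part.

In case (L), suppose that $(B+Y)z=0$ with $z\ne0$. Put $z_1=Pz$, $z_2=Qz$, $b_i=z_i^*Bz_i$ and $y_i=z_i^*Yz_i$. Then

$$b_1+y_1=-z_1^*Bz_2,\qquad b_2+y_2=-z_2^*Bz_1.$$

By (L), $y_i\notin(-\infty,0]$ whenever $z_i\ne0$, so both components are nonzero. Multiplying the two equations gives a solution of the equation in Lemma 1 for the angle $\phi'$.

However, $\arg y_1=d+s$ and $\arg y_2=d-s$ satisfy

$$s+d=a\alpha+O(\nu^2)\le\theta_1-\nu/2,\qquad s-d=b\alpha+O(\nu^2).$$

In particular, $s>-\pi/2$. If $b=0$, then $s<\pi/2$. If $b>0$, then $s-d<\theta_2$, and hence $s<S'-|d-\lambda S'|\le F(d)$, with $F$ taken at $\phi'$. Both alternatives contradict Lemma 1. ∎

*Proof of Theorem 2(b).* Now $a=b$, $a\pi/2=\pi/2+\phi'-\nu$, and $\phi'\le\pi/2-\nu$. Apply Proposition 1 with the angle $\phi'$ and $N=\lceil\tau'\xi\rceil$. It applies because $N\epsilon\le2\nu^8\kappa^{-3/4}$, and

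$$\tau'\omega^2\le\mathcal E\le C(\epsilon/\nu+\tau'\omega^2).$$

Let $M=M_r+iM_i$ and $\vartheta=\arg M$. We claim that, at $\zeta=e^{\epsilon-i\omega}$,

$$\operatorname{Re}\big(\overline{Y(\zeta,0)}\,M\big)>0,\qquad\operatorname{Re}\big(\overline{Y(\zeta,\sigma)}\;\overline M\big)>0\quad(\sigma>0). \tag{12}$$

By symmetry, take $0\le\omega\le\pi$.

In case (L), $\omega=O(\nu^2/\tau')$ and $0\le\vartheta\le\phi'$. Thus $a\alpha-\vartheta\ge-\pi/2+\nu$. If $\omega\le\nu\delta$, then $\alpha=O(\nu)$. If $\omega>\nu\delta$, then $\mathcal E/\omega=O(\nu^2)$, so $\vartheta=\phi'+O(\nu^2)$. Either way, $|a\alpha-\vartheta|\le\pi/2-\nu/2$, which gives (12).

In case (H), $\operatorname{Re}Y\ge\xi/4$ and $|\operatorname{Im}Y|\le2\omega+O(\nu^2\xi)$. Since $\xi\tau'\ge1$, both quantities in (12) are at least

$$\frac\xi4\big(\omega\sin\nu+10\tau'\omega^2\big)-\omega\big(2\omega+O(\nu^2\xi)\big)>0.$$

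We finish with the homotopy argument of Megretski and Rantzer [15]. For $t\in[0,1]$ and any $g$ with $\|g\|_\epsilon<\infty$, consider

$$v=-tY\Psi^{-1}(v)+g.$$

This equation has a unique causal solution, since $Y(0,\widehat W)=I$ and $I+t\Psi^{-1}$ is strongly monotone.

If $\|v\|_\epsilon<\infty$, then (8), (12) and compactness of the circle give $t\|\Psi^{-1}(v)\|_\epsilon\le K\|g\|_\epsilon$. Hence $\|v\|_\epsilon\le K'\|g\|_\epsilon$, with $K$ and $K'$ independent of $t$.

Suppose that all solutions have finite norm at some $t$, as they do at $t=0$. By causality, the last bound also holds for truncated norms. Treat the effect of increasing $t$ as part of $g$. Since $\Psi^{-1}$ is Lipschitz, the small-gain inequality preserves finiteness over an increment of fixed length. Finitely many increments reach $t=1$, so (11) implies $\|e\|_\epsilon<\infty$. ∎

## Appendix A. Proof of Proposition 1

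Scale $\Psi$ so that $\beta=1$. By truncation, it suffices to treat finitely supported sequences, extended by zero to $\mathbb Z$. We begin with $N=1$ and put

$$\alpha_k=\langle v^k,u^k\rangle\ge0,\qquad\gamma_k=\langle v^k-v^{k-1},u^k-u^{k-1}\rangle\ge0.$$

**Sampling.** Fix $s\in\mathbb Z$ and set all samples with $k<s$ to zero. Let $u(t)$ and $v(t)$ be the piecewise linear interpolants of the resulting sequences. We apply Lemma 3 to $u(t)$ and estimate the error made by replacing $\Psi(u(t))$ with $v(t)$.

On $I_k=(k-1,k)$, the derivative $\dot u=d_k$ is constant, and

$$R(t):=\Psi(u(t))-v(t)=\int_{I_k}\big(\mathbf 1_{t'<t}-(t-k+1)\big)\Psi'(u(t'))\,d_k\,dt'.$$

The scalar factor has modulus at most one. The number $c_k=\int_{I_k}\langle d_k,\Psi'(u)d_k\rangle$ equals $\alpha_s$ for $k=s$ and $\gamma_k$ for $k>s$. The spectral bounds and (3c) give, on $I_k$,

$$\|d_k\|^2\le c_k,\qquad\|R\|^2\le\kappa c_k,\qquad|\langle R,d_k\rangle|\le c_k,\qquad\sin\phi\,|\langle R,\Theta d_k\rangle|\le c_k.$$

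The error is $\int\langle R,(\cos\phi\,\mathcal T+\sin\phi\,\Theta)\dot u\rangle$. Split both $R$ and $\dot u$ into their parts on $I_s$ and on $t>s$.

- The two parts on $I_s$ contribute at most $2\alpha_s$, because $\mathcal T(\mathbf 1_{I_s}d_s)$ is parallel to $d_s$ and $\mathcal T$ is an $L^2$ isometry.
- The two parts on $t>s$ contribute at most $2\sqrt\kappa\sum_{k>s}\gamma_k$.
- Since $\int_{I_k}|\mathcal T\mathbf 1_{I_{k'}}|\le C/|k-k'|$, the cross terms contribute at most
$$C\sum_{j\ge1}\frac{\sqrt{\kappa\,\alpha_s\gamma_{s+j}}}j\le C\alpha_s+C\kappa\sum_{j\ge1}j^{-3/4}\gamma_{s+j}.$$

The main term, with $v(t)$ in place of $\Psi(u(t))$, is a convolution form in the samples with indices at least $s$. Its symbol is $\cos\phi\,M_0(\omega)+i\sin\phi\sin\omega\,\Theta$, where

$$M_0(\omega)=16\sin^4(\omega/2)\sum_{j\in\mathbb Z}|\omega+2\pi j|^{-3}=|\omega|+O(|\omega|^3).$$

The function $M_0$ is periodic, even and Lipschitz.

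**Weighting.** Exponential weighting of noncausal multipliers is studied in [16]. Here we multiply the inequality for index $s$ by $(1-e^{-2\epsilon})e^{2\epsilon s}$ and sum over $s$. The pair of samples $(k,k')$ receives the weight

$$e^{2\epsilon\min(k,k')}=e^{\epsilon k}e^{\epsilon k'}e^{-\epsilon|k-k'|}.$$

Each symbol is therefore replaced by its Poisson integral at radius $e^{-\epsilon}$. This changes the Lipschitz function $M_0$ by $O(\epsilon\log(1/\epsilon))$ and multiplies $\sin\omega$ by $e^{-\epsilon}$. The errors sum to at most

$$C\epsilon\sum_ke^{2\epsilon k}\alpha_k+C\big(\sqrt\kappa+\kappa\epsilon^{3/4}\big)\sum_ke^{2\epsilon k}\gamma_k,$$

and $\kappa\epsilon^{3/4}\le\sqrt\kappa$ by assumption. The two sums are nonnegative forms with symbols $1$ and $|1-\zeta|^2\asymp\epsilon^2+\omega^2$. This proves (8) for $N=1$ with $M_r=|\omega|\cos\phi+O(\mathcal E)$.

**General $N$.** Apply this result, with $N\epsilon$ in place of $\epsilon$, to each subsequence $(u^{Nk+j})_k$ for $0\le j<N$. Add the inequalities with weights $e^{2\epsilon j}/N$. Each symbol $M(\omega)$ becomes $M(N\omega)/N$.

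This gives the stated $M_i$. The real symbol is still $|\omega|\cos\phi+O(\mathcal E)$: for $N|\omega|>\pi$, both it and $|\omega|$ are $O(\mathcal E)$. Finally, add a large constant multiple of the nonnegative form with symbol $\epsilon\log\frac1{N\epsilon}+N\sqrt\kappa\,|1-\zeta|^2\asymp\mathcal E$. This secures the lower bound on $M_r$. ∎

## Appendix B. An algorithm of period two

We prove Theorem 3. The algorithm uses the gradient correction of [10], with the linear solve and the projections replaced by filters that run concurrently. Let

$$G_t=\frac{t\zeta}{[t]},\qquad N=\lceil\log_2\kappa_f\rceil+N_\phi,\qquad T_0=\sqrt{\kappa_f}+N^2\tau,$$

$$t_1=\frac1{40N\tau},\qquad t_2=\frac{t_1}4,\qquad t_3=\frac{c_\phi}{T_0}.$$

Here the integer $N_\phi$ is large and $c_\phi$ is small, depending only on $\phi$. We work on the disc $|\zeta|\le1+t_3/4$.

**An accurate projection filter.** The real Möbius maps $G_t$ and $1-G_t$ attain their maximum moduli at the real endpoints of the disc. For $t\in\{t_1,t_2\}$, both are bounded by $1+1/(20N)$. Consequently,

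$$|(1-\zeta)G_t|=t|\zeta(1-G_t)|\le2t,\qquad|G_{t_2}(1-G_{t_1})|=\tfrac14|G_{t_1}(1-G_{t_2})|\le\tfrac12.$$

The function $X=(1-\zeta)(1-G_{t_1})^N$ satisfies $|X-(1-\zeta)|\le3Nt_1$, so Lemma 4 applies to it. With the resulting $\Pi=\Pi(\zeta,\widehat W)$ and $\Lambda=G_{t_2}^{N+1}$,

$$|\Lambda|\le2,\qquad|1-\Lambda|\le CN^2\tau|1-\zeta|,\qquad\|\Lambda\Pi-\Lambda P\|\le C2^{-N}. \tag{13}$$

Also $\Pi=P$ at $\zeta=1$.

**The iteration.** Let $f=\frac12x^\top Ax-p^\top x$. Let $\Gamma_*$ be the function $\Gamma$ of Lemma 4 for $X=1-\zeta$, with $\sqrt{\kappa_f}$ in place of $\tau$. Then $\Pi_A=(I+\Gamma_*A/L)^{-1}$ is analytic on the disc and has norm at most $144\sqrt{\kappa_f}|1-\zeta|$. Consider

$$x=G_{t_3}\Lambda\Pi\,y,\qquad y=-\frac{\Gamma_*}L\Big(\nabla f(y)-\Lambda(I-\Pi)\nabla f(x)\Big). \tag{14}$$

Both equations are strictly causal. Each step uses two gradients and two products with $\widehat W$. Alternating the queries $x^k$ and $y^k$ therefore gives a period-two algorithm with the stated cost.

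Eliminating $y$ shows that $(I-G_{t_3}K)(1-\zeta)\hat x$ is analytic on the disc, where

$$K(\zeta)=\Lambda\Pi\,(I-\Pi_A)\,A^{-1}\Lambda(I-\Pi)A.$$

We show that $I-G_{t_3}K$ is invertible there. Use the $A$-inner product, with adjoint $\dagger$. Condition (2) gives $\|P\|_A,\|Q\|_A\le1/\sin\phi$. The matrix

$$K(1)=PQ^\dagger=P-PP^\dagger$$

maps into $\mathcal N(E)$, and its restriction to that space is self-adjoint. For $u\in\mathcal N(E)$, we have $\|u\|_A^2=\langle u,P^\dagger u\rangle_A$, so $\|P^\dagger u\|_A\ge\|u\|_A$. The spectrum of the restriction therefore lies in $[-\cot^2\phi,0]$.

Since $\operatorname{Re}G_{t_3}\ge-2t_3$ and $|G_{t_3}|\le2$, it follows that

$$\|(I-G_{t_3}K(1))^{-1}\|_A\le C_\phi.$$

On the other hand, (13) and $|(1-\zeta)G_{t_3}|\le2t_3$ give

$$\|G_{t_3}(K(\zeta)-K(1))\|_A\le C_\phi\big(t_3T_0+\sqrt{\kappa_f}\,2^{-N}\big).$$

The choice of $c_\phi$ and $N_\phi$ makes the product of these two bounds less than one, which proves invertibility.

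Thus $x^k$ and $y^k$ converge at rate $(1+t_3/4)^{-1}$. Their limits form the unique solution of $x=Py$ and $\nabla f(y)=Q\nabla f(x)$, which is $x=y=x^\star$. Hence $T\le C_\phi T_0$. ∎

## References

1. I. K. Ozaslan, T. T. Georgiou, M. R. Jovanović. Automated algorithm design via Nevanlinna-Pick interpolation. arXiv:2509.21416, 2025.
2. I. K. Ozaslan, W. Wu, J. Chen, T. T. Georgiou, M. R. Jovanović. Automated algorithm design for convex optimization problems with linear equality constraints. arXiv:2509.20746, 2025.
3. V. Ugrinovskii, I. R. Petersen, I. Shames. A robust control approach to asymptotic optimality of the heavy-ball method for optimization of quadratic functions. *Automatica* 155, 2023.
4. W. Wu, J. Chen, M. R. Jovanović, T. T. Georgiou. Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm. arXiv:2409.19882, 2024.
5. S. Zhang, W. Wu, Z. Li, J. Chen, T. T. Georgiou. Frequency-domain analysis of distributed optimization: fundamental convergence rate and optimal algorithm synthesis. *IEEE Trans. Automat. Control* 69, 2024.
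6. A. Salim, L. Condat, D. Kovalev, P. Richtárik. An optimal algorithm for strongly convex minimization under affine constraints. *AISTATS*, 2022.
7. K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.
8. M. Li, P. Grigas. Direct spectral acceleration of first-order methods for saddle point problems with bilinear coupling. arXiv:2602.23727, 2026.
9. V. Eijkhout, P. Vassilevski. The role of the strengthened Cauchy-Buniakowskii-Schwarz inequality in multilevel methods. *SIAM Review* 33, 1991.
10. O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.
11. Y. Tian, G. Scutari, T. Cao, A. Gasnikov. Acceleration in distributed optimization under similarity. *AISTATS*, 2022.
12. R. Y. Zhang, J. K. White. GMRES-accelerated ADMM for quadratic objectives. *SIAM J. Optim.* 28, 2018.
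13. Y. Arjevani, O. Shamir. On the iteration complexity of oblivious first-order optimization algorithms. *ICML*, 2016.
14. G. Zames, P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* 6, 1968.
15. A. Megretski, A. Rantzer. System analysis via integral quadratic constraints. *IEEE Trans. Automat. Control* 42, 1997.
16. R. A. Freeman. Noncausal Zames-Falb multipliers for tighter estimates of exponential convergence rates. *American Control Conference*, 2018.
17. L. Caffarelli, L. Silvestre. An extension problem related to the fractional Laplacian. *Comm. Partial Differential Equations* 32, 2007.
18. A. Carbonaro, O. Dragičević. Convexity of power functions and bilinear embedding for divergence-form operators with complex coefficients. *J. Eur. Math. Soc.* 22, 2020.
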